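# A Short Proof of the Finite-Time Bound for Recursive ϵ-Greedy Sampling in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muqattash and Hu bounded the probability that their recursive ϵ-greedy algorithm, REGA, misestimates the optimal value of a finite-horizon Markov decision process. We obtain a stronger bound from one exponential-moment estimate and a union bound. The only result quoted in the proof is Hoeffding's lemma. The original statement needs one correction: the initial simulation budget must be large enough in terms of the number of actions. The original hypotheses already guarantee this if there are at most $10^{12}$ actions, or if their parameter $\alpha\in(1,2)$ is at least $1.06$. A counterexample shows that the statement is false in general without such a condition, and that our condition is optimal up to a constant factor in its exponent.

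**Keywords:** Markov decision process; epsilon-greedy method; adaptive sampling; finite-time analysis; concentration inequalities

## 1. Introduction

Let $S$ be the finite state space of a Markov decision process (MDP) that runs for $H$ stages. Let $A(s)$ be the finite set of actions available at $s$, and put $K=\max_s|A(s)|$. Taking action $a$ at $s$ earns $R(s,a,w)\in[0,R_{\max}]$ and moves the system to $f(s,a,w)$, where $w\sim U(0,1)$. The optimal values are determined by $V_H^*=0$ and

$$Q_i^*(s,a)=E\big[R(s,a,w)+V_{i+1}^*(f(s,a,w))\big],\qquad V_i^*(s)=\max_{a\in A(s)}Q_i^*(s,a).$$

They all lie in $[0,B]$, where $B=R_{\max}H$. The task is to estimate $V_0^*(s_0)$ by simulation, for a given state $s_0$.

Muqattash and Hu [1] proposed REGA for this task. It runs a variant of the ϵ-greedy bandit rule of [2] at every simulated state. Their main theorem ([1], Theorem 2) bounds from below the probability that the error is less than half of the smallest action gap. Their proof first estimates how often each action is sampled, using stochastic domination, Poisson approximation, a Poisson tail bound and estimates for logarithmic sums. It then imports a concentration argument and a multistage lemma from the analysis of recursive learning automata by Chang, Fu, Hu and Marcus [3]. We know of no other proof.

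Exponential error bounds are known for related schemes, including ϵ-greedy bandit sampling with constant ϵ [4] and tree search with Boltzmann exploration [5].

In this paper, we prove the bound without estimating how often an action is sampled. A sample mean is too large only if the sum of the excesses of its samples over a threshold is non-negative. That sum can be taken over all rounds, whose number is deterministic, and each round shrinks its exponential moment by a fixed factor. The same calculation covers actions that are never sampled. No result of [1] or [3] is used.

The ingredients are standard. The exponential-moment method is that of Hoeffding [6] and Azuma [7], and its application to adaptively sampled bandit arms appears, for example, in [8]. The union bound over a tree of recursive calls follows the sparse sampling analysis of Kearns, Mansour and Ng [9]. The comparison with exact continuation values, and the halving of the tolerance at each stage, come from [1,3].

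Read literally, the theorem of [1] is false for certain extremely large action spaces. We therefore prove, under its hypotheses alone, a bound that displays the dependence on $K$. This implies the inequality of [1] under a largeness condition on the initial budget, and we show that such a condition is unavoidable.

Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4 gives the counterexample, on which the proof does not depend. Section 5 closes with some remarks.

## 2. The Algorithm

REGA has an exploration constant $c$ and positive integer budgets $M_0,\dots,M_{H-1}$. A call at stage $H$ returns $0$. A call at an earlier stage follows Algorithm 1, with its own local variables and fresh random numbers.

> **Algorithm 1: REGA** [1]
>
> **Input:** a stage $i<H$ and a state $s$.
>
> **Initialization:** $\hat Q(a)=0$ for each $a\in A(s)$.
>
> **Loop** (rounds $m=1,\dots,M_i$):
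>
> 1. With probability $\epsilon_m=\min\{1,c|A(s)|/\sqrt m\}$, draw $a_m$ uniformly from $A(s)$. Otherwise let $a_m$ be a maximizer of $\hat Q$.
> 2. Draw $w_m\sim U(0,1)$. Call REGA at stage $i+1$ and state $f(s,a_m,w_m)$, and let $v_m$ be the output.
> 3. Set $\hat Q(a_m)$ to the average of $R(s,a_t,w_t)+v_t$ over the rounds $t\le m$ with $a_t=a_m$.
>
> **Output:** $\hat V_i(s)=\max_{a\in A(s)}\hat Q(a)$.

A run started at $(0,s_0)$ makes exactly $T_i=\prod_{j<i}M_j$ calls at stage $i$, where $T_0=1$. In every round of such a call, each available action has conditional probability at least

$$p_i=\min\{1/K,\;c/\sqrt{M_i}\}\tag{1}$$

of being chosen, whatever the past. This is the only property of Step 1 that the proof uses.

## 3. Theoretical Analysis

We use Hoeffding's lemma [6]: if $Z$ has mean zero and takes values in an interval of length one, then $E[e^{\lambda Z}]\le e^{\lambda^2/8}$ for all real $\lambda$.

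We begin with a single call, at stage $i<H$ and state $s$. For each of its rounds, put

$$Y_m=R(s,a_m,w_m)+V_{i+1}^*(f(s,a_m,w_m))\in[0,B].$$

This is the sample that the call would record if $v_m$ were exact. Say that the call is *$u$-accurate* if every $a\in A(s)$ is sampled, and the average of $Y_m$ over the rounds with $a_m=a$ differs from $Q_i^*(s,a)$ by less than $uB$.

**Lemma 1.** *Let $u>0$. Given everything that precedes it, a call at stage $i$ fails to be $u$-accurate with probability at most*

$$2K\exp\!\big[-M_ip_i\big(1-e^{-2u^2}\big)\big].$$

**Proof.** For an action $a\in A(s)$ and a sign $\sigma=\pm1$, let

$$D_m=I\{a_m=a\}\left(\sigma\,\frac{Y_m-Q_i^*(s,a)}{B}-u\right).$$

If the call is not $u$-accurate, then $\sum_{m=1}^{M_i}D_m\ge0$ for one of the at most $2K$ pairs $(a,\sigma)$. This includes the case of an unsampled action, for which the sum is zero.

Fix a pair, and let $\mathcal F_m$ be the entire history before round $m$, including all completed recursive calls. Given $\mathcal F_m$ and $a_m=a$, the variable $w_m$ is uniform, so $Y_m$ has mean $Q_i^*(s,a)$. By Hoeffding's lemma, the conditional mean of $e^{4uD_m}$ is then at most $e^{2u^2-4u^2}=e^{-2u^2}$. If $a_m\ne a$, then $e^{4uD_m}=1$. Since $P(a_m=a\mid\mathcal F_m)\ge p_i$,

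$$E\big[e^{4uD_m}\mid\mathcal F_m\big]\le1-p_i\big(1-e^{-2u^2}\big)\le\exp\!\big[-p_i\big(1-e^{-2u^2}\big)\big].$$

Markov's inequality and successive conditioning give

$$P\Big(\sum_m D_m\ge0\Big)\le E\Big[\prod_m e^{4uD_m}\Big]\le\exp\!\big[-M_ip_i\big(1-e^{-2u^2}\big)\big].$$

Summing over the pairs proves the lemma. □

The tolerance in [1] is expressed through the smallest action gap.

**Assumption 1.** *There is a unique optimal action $a_i^*(s)$ at every stage $i<H$ and state $s$, so that*

$$\theta=\min_{i,\,s,\,a\ne a_i^*(s)}\big(V_i^*(s)-Q_i^*(s,a)\big)>0.$$

We take $K\ge2$, so that this minimum is defined. The proof uses only that $0<\theta\le B$. Put

$$u_i=\frac{\theta}{2^{i+2}B}\le\frac14 .$$

The next lemma passes from one call to the whole run.

**Lemma 2.** *For arbitrary budgets,*

$$P\Big(|\hat V_0(s_0)-V_0^*(s_0)|\ge\frac\theta2\Big)\le2K\sum_{i=0}^{H-1}T_i\exp\!\big[-M_ip_i\big(1-e^{-2u_i^2}\big)\big].\tag{2}$$

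**Proof.** By Lemma 1 and a union bound, the right side bounds the probability that, for some $i<H$, some call at stage $i$ is not $u_i$-accurate. Suppose there is no such call. We show by backward induction that every output at stage $i$ has error less than $\theta/2^{i+1}$.

At stage $H$ the error is zero. In a call at stage $i<H$, each $v_m$ has error less than $\theta/2^{i+2}$ by induction. Each final $\hat Q(a)$ is therefore within $\theta/2^{i+2}$ of the corresponding average of the $Y_m$. That average differs from $Q_i^*(s,a)$ by less than $u_iB=\theta/2^{i+2}$. Hence $|\hat Q(a)-Q_i^*(s,a)|<\theta/2^{i+1}$ for all $a$, and the two maxima over $a$ also differ by less than $\theta/2^{i+1}$. □

It remains to insert the parameters of [1]. Fix $c\ge2\sqrt3$, $\alpha\in(1,2)$ and $\phi>1$, and define

$$\xi_i=(1+u_i)\log(1+u_i)-u_i,\qquad\Psi=\frac{(c+1)^2}{2}+ec+2>21,\qquad\Phi=ce^{1-c/\sqrt2}<1 .$$

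Written out, the hypotheses of Theorem 2 of [1] are Assumption 1 and the following conditions, for $0\le i<H$:

$$M_i^\alpha\ge(cK)^2,\qquad\exp\!\big[-\xi_iM_i^{1-\alpha/2}\big]\le M_i^{1-\alpha};\tag{3}$$

$$M_0^{\alpha-1}>\Psi,\qquad M_i^{\alpha-1}=T_i^{\phi}\ \text{ if } i\ge1;\tag{4}$$

$$M_i^\alpha\ge\max\{(c^2+c)^2,\,M_i+2\},\qquad\Phi^{M_i^{1-\alpha/2}}\le M_i^{1-\alpha}.\tag{5}$$

Its conclusion is inequality (8) below. Our main result does not need (5).

**Theorem 1.** *Under Assumption 1, (3) and (4),*

$$P\Big(|\hat V_0(s_0)-V_0^*(s_0)|\ge\frac\theta2\Big)<6K\,M_0^{-3c(\alpha-1)}.\tag{6}$$

*In particular, if $M_0$ is large enough that*

$$M_0^{(3c-1)(\alpha-1)}\ge K,\tag{7}$$

*then*

$$P\Big(|\hat V_0(s_0)-V_0^*(s_0)|<\frac\theta2\Big)>\big(1-\Psi M_0^{1-\alpha}\big)^{HM_0^{(\alpha-1)/\phi}}.\tag{8}$$

*Condition (7) follows from (3) and (4) whenever $K\le10^{12}$ or $\alpha\ge1.06$.*

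**Proof.** Write $x_i=M_i^{\alpha-1}$. By (1), (3) and $\alpha>1$, we have $p_i\ge cM_i^{-\alpha/2}$. Also, $\xi_i=\int_0^{u_i}\log(1+t)\,dt\le u_i^2/2$. The inequality $1-e^{-t}\ge t/(1+t)$ at $t=2u_i^2\le1/8$ thus gives $1-e^{-2u_i^2}\ge\frac{32}{9}\xi_i$. Using (3) again,

$$M_ip_i\big(1-e^{-2u_i^2}\big)\ge\frac{32c}{9}\,\xi_iM_i^{1-\alpha/2}\ge(3c+1)\log x_i .$$

Since $\phi/(\alpha-1)>1$, condition (4) gives $M_j\ge M_0\ge x_0$ for all $j$. Hence $x_i\ge T_i\ge x_0^i$ for all $i\ge0$. With $q=x_0^{-3c}<1/2$, the right side of (2) is therefore at most

$$2K\sum_{i=0}^{H-1}T_ix_i^{-3c-1}\le2K\sum_{i=0}^{H-1}x_i^{-3c}\le2K\Big(q+\sum_{i\ge1}q^i\Big)<6Kq .$$

This is (6).

Under (7), we have $6Kq\le6/x_0<\Psi/x_0$. The probability in (8) then exceeds $1-\Psi/x_0\in(0,1)$, and raising this number to the power $Hx_0^{1/\phi}>1$ only decreases it.

Finally, $3c-1>9.3$. So the left side of (7) always exceeds $21^{9.3}>10^{12}$. If $\alpha\ge1.06$, then $9(\alpha-1)\ge\alpha/2$, and the left side of (7) is at least $M_0^{\alpha/2}\ge K$. □

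For any fixed MDP and any $\alpha$, condition (7) holds for all sufficiently large $M_0$.

## 4. A Counterexample

We now show that (8) cannot be deduced from Assumption 1 and (3)–(5) alone. Corollary 1 of [1] controls one action at a time, whereas the output of REGA is a maximum over all actions. Lemma 3 of [1] passes from the first to the second with no allowance for the number of actions.

### 4.1. The Problem

Take $H=1$, $R_{\max}=1$, one state and $K$ actions. One action always pays $1/2+\theta$. Each of the others pays $0$ or $1$ with equal probability. Fix $c\ge2\sqrt3$ and $\phi>1$, and set

$$x=K^{1/(700c)},\qquad M_0=\Big\lceil\frac{(cK)^2}{x}\Big\rceil,\qquad\alpha=1+\frac{\log x}{\log M_0},\qquad N=M_0^{1-\alpha/2},\qquad\theta=6\sqrt{\frac{\log x}{N}} .$$

Thus $M_0^{\alpha-1}=x$. As $K\to\infty$, we have $x\to\infty$, $N=\sqrt{M_0/x}\sim cK/x$ and $\theta\to0$.

### 4.2. Results

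We use two textbook facts.

- A binomial variable $X$ with mean $\mu$ satisfies $P(|X-\mu|\ge\mu/2)\le2e^{-\mu/12}$ (Chernoff's bound; [10], Chapter 4).
- If $\bar X_n$ is the mean of $n$ independent fair $0$–$1$ variables and $G$ is standard normal, then $|P(2\sqrt n(\bar X_n-\frac12)\ge z)-P(G\ge z)|\le3/\sqrt n$ for all $z$ (the Berry–Esseen theorem; [11], Section XVI.5).

**Proposition 1.** *For all large $K$, this problem satisfies $\alpha\in(1,2)$, Assumption 1 and (3)–(5). As $K\to\infty$, the left side of (8) tends to $0$ and the right side tends to $1$.*

**Proof.** Let $K$ be large. Then $\Psi<x<M_0$, which gives $\alpha\in(1,2)$ and (4). Assumption 1 holds with gap $\theta$. Condition (3) follows from $M_0^\alpha=xM_0\ge(cK)^2$ and $\xi_0N\sim\theta^2N/32=\frac98\log x$. The first part of (5) also follows from $M_0^\alpha=xM_0$, and the second from $\Phi<1$ and $N/\log x\to\infty$. The right side of (8) is $(1-\Psi/x)^{x^{1/\phi}}$, which tends to $1$.

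Since $M_0\le(cK)^2$, we have $\epsilon_m=1$ in every round. The actions are thus independent and uniform, and they are independent of the $w_m$. Each action is sampled a binomial number of times, with mean $M_0/K\sim cN$. As $N\ge\sqrt K$, Chernoff's bound and a union bound show that all $K$ counts lie in $[N,2cN]$ with probability tending to $1$. Condition on any action sequence with this property.

The sample means of the $K-1$ suboptimal actions are now independent. For $N\le n\le2cN$, the Berry–Esseen theorem and $\log P(G\ge z)\sim-z^2/2$ give

$$P\Big(\bar X_n\ge\frac12+\frac{3\theta}2\Big)\ge P\big(G\ge18\sqrt{2c\log x}\big)-\frac3{\sqrt N}=x^{-324c+o(1)}-O\big(x^{-349c}\big)\ge x^{-350c}=K^{-1/2}.$$

So, with conditional probability at least $1-(1-K^{-1/2})^{K-1}\to1$, some sample mean is at least $\frac12+\frac{3\theta}{2}=V_0^*(s_0)+\frac\theta2$. In that case the error of $\hat V_0(s_0)$ is at least $\theta/2$. □

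In this example $K=M_0^{700c(\alpha-1)}$. Hence the factor $3c-1$ in (7) cannot be replaced by $700c$.

## 5. Discussion

The finite-time guarantee for REGA rests on two facts. Every action keeps a minimum probability of being sampled, and neither averaging nor maximizing enlarges an error. The greedy step plays no part, so Lemmas 1 and 2 apply to any selection rule whose sampling probabilities are bounded below.

The argument also gives more than (8). For a fixed MDP, the failure probability in (6) is $O(M_0^{-3c(\alpha-1)})$, while (8) allows one of order $M_0^{-(\alpha-1)(1-1/\phi)}$. Moreover, (2) does not require the budgets to grow from stage to stage. With a common budget $M_i=M$, as in the experiments of [1], it gives a failure probability of $e^{-\Omega(\sqrt M)}$ for a fixed MDP as $M\to\infty$.
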